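# One Neuron with Long-Term Memory Suffices for Mean-Field Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field Langevin dynamics trains a two-layer network by simulating many interacting neurons. An alternative is to simulate a single neuron that interacts with its own past. For convex losses with interactions of arbitrary strength, the existing guarantees for this scheme are asymptotic, or concern exponential forgetting and have an error floor. We prove that, with polynomial forgetting, the network formed by the past positions of one neuron converges to the global optimum at the non-asymptotic rate $O(L/(\rho_*t))+O(1/t^2)$. Here $L$ is the smoothness of the loss and $\rho_*$ is the spectral gap of the minimizer. The leading term depends neither on the dimension, nor on the number of data points, nor on the uniform log-Sobolev constant that governs the standard bounds for particle systems. We show that this term is optimal: no other memory, and no division of the simulation time among several neurons, improves it. We also give a discretization, show that a neuron drawn from memory is an $O(1/t)$-accurate sample in total variation, and extend the $1/t$ rate to zero-sum games.

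## 1 INTRODUCTION

We consider the entropy-regularized training problem for an infinitely wide two-layer network:

$$\mu_*=\arg\min_{\mu\in\mathcal P(\mathbb R^d)}\ \mathcal F(\mu):=\Psi(\mu\phi)+\mathrm{KL}(\mu\|\pi_0).\tag{P}$$

Here $\phi(x)$ is the function computed by a neuron with parameters $x$, viewed as an element of a separable Hilbert space $\mathcal H$. The network is $\mu\phi=\int\phi\,d\mu$, and $\Psi$ is a convex loss divided by the temperature. After rescaling the parameters, weight decay corresponds to $\pi_0=\mathcal N(0,I_d)$.

The standard method for (P) is noisy gradient descent on $N$ neurons, whose limit as $N\to\infty$ is the mean-field Langevin dynamics (Mei et al., 2018; Chizat, 2022; Nitanda et al., 2022). Each neuron follows

$$dX_t=-\big(X_t+\nabla\langle\theta_t,\phi\rangle(X_t)\big)\,dt+\sqrt2\,dB_t,\qquad\theta_t=\nabla\Psi(Z_t),\tag{1}$$

where $Z_t$ is the average of the $N$ current outputs. The width limits the accuracy, and every neuron must go through the whole burn-in, which can be exponentially long in the inverse temperature.

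Du et al. (2023b) proposed to run (1) with a *single* neuron, taking for $Z_t$ an exponential moving average of its past outputs with rate $\lambda$. They proved that this process is ergodic and that its stationary error vanishes as $\lambda\to0$. However, their mixing estimate deteriorates in the same limit, and their guarantees concern a fixed $\lambda$. This leaves a basic question open: *does one self-interacting neuron converge to the solution of (P) at a polynomial rate, and is it as efficient as a population?*

We answer both parts positively by letting the memory lengthen with time. Our contributions are the following.

1. We bound the error at every finite time for a class of memories that includes exponential, uniform and polynomial forgetting (Sec. 4). No weak-interaction assumption is needed.
2. For polynomial forgetting we obtain the rate $O(L/(\rho_*t))$. The dimension and the uniform log-Sobolev constant appear only in an $O(1/t^2)$ term (Sec. 4.2).
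3. We derive a discrete algorithm that stores one neuron and one vector of predictions (Sec. 4.2).
4. We prove a lower bound that matches the leading term, for any memory and any number of neurons (Sec. 5).
5. We extend the $1/t$ rate to monotone problems, including zero-sum games, and prove an $O(1/t)$ sampling guarantee in total variation (Sec. 6).

Notation is collected in App. A.

## 2 RELATED WORK

| Method | Setting | Guarantee | Reference |
|---|---|---|---|
| $N$ neurons | Convex, uniform log-Sobolev constant $\rho$ | $O(L/N+e^{-c\rho t})$ | Nitanda (2024); Nitanda et al. (2025) |
| One neuron, uniform memory | Compact manifold | Almost sure limits, central limit theorem | Benaïm and Raimond (2005, 2011) |
| One neuron, weighted memory | Dissipation dominates interaction | Polynomial Wasserstein rates | Du et al. (2023a) |
| One neuron, exponential memory | Convex, uniform log-Sobolev | Stationary error vanishes with $\lambda$ | Du et al. (2023b) |
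| One neuron, polynomial memory | Convex, uniform log-Sobolev | $O(L/(\rho_*t))+O(1/t^2)$ | Thm. 4.2 |

*Table 1: Guarantees for approximating a mean-field equilibrium.*

**Particle systems.** Chen et al. (2022) proved uniform-in-time propagation of chaos for (P). The refined bounds in Table 1 reach accuracy $\varepsilon$ after a total simulated time $Nt$ of order $L(\rho\varepsilon)^{-1}\log(1/\varepsilon)$. Arnese and Lacker (2026) obtain the sharp $O(1/N^2)$ relative entropy of one particle under a weak-interaction condition. Particle dual averaging (Nitanda et al., 2021) and entropic fictitious play (Chen et al., 2023) also average over the past, but call a Gibbs sampler in an inner loop.

**Self-interacting diffusions.** The asymptotic theory goes back to Benaïm et al. (2002). The closest work to ours is Du et al. (2023b). Recently, Leclerc and Monmarché (2026) took a two-scale approach to sampling local minimizers of a free energy.

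**Stochastic approximation.** We remove Markovian noise with a Poisson equation, which is a classical technique (Benveniste et al., 1990). It requires control of how the solution depends on the slowly moving parameter. Pardoux and Veretennikov (2003) give qualitative regularity results of this kind, and finite-time analyses such as Karimi et al. (2019) take such control as an assumption. Our main technical result, Prop. B.1, is an explicit estimate that costs only one factor of $1/\rho$.

## 3 MEMORY LANGEVIN SDE

### 3.1 MEMORY AND FORGETTING

We weight the past with the normalized memory functions that Orvieto et al. (2019) use to average gradients (see also Gadat and Panloup, 2014), and add two shape conditions.

**Definition.** A *memory function* is a convex, log-concave $m\in C([0,\infty))\cap C^2((0,\infty))$ with $m(0)=0$ and $\dot m>0$ on $(0,\infty)$. Its *weights* and *forgetting rate* are

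$$w(s,t)=\frac{\dot m(s)}{m(t)},\qquad\gamma_t=\frac{\dot m(t)}{m(t)}.$$

The weights integrate to one over $s\in[0,t]$. The main examples are $m(t)=e^{\lambda t}-1$ and $m(t)=t^p$ with $p\ge1$. The definition implies that $\gamma$ is nonincreasing and that

$$\gamma_t\ge1/t,\qquad0\le\ddot m\le\gamma\dot m,\qquad|(\gamma\dot m)'|\le\gamma^2\dot m.\tag{2}$$

Given a map $G:\mathcal H\to\mathcal H$, equal to $\nabla\Psi$ for (P), we study

$$\begin{cases}dX_t=-\big(X_t+\nabla\langle\theta_t,\phi\rangle(X_t)\big)dt+\sqrt2\,dB_t,\qquad X_0=x_0,\\[2pt] \theta_t=G(Z_t),\qquad Z_t=\int_0^tw(s,t)\,\phi(X_s)\,ds.\end{cases}\tag{ML-SDE}$$

Thus $Z_t$ is the network whose neurons are the past positions of $X$. It satisfies $\dot Z_t=\gamma_t(\phi(X_t)-Z_t)$ for $t>0$.

**Existence and uniqueness.** Set $Z_0=\phi(x_0)$. Under the assumptions of Sec. 4, the drift is a Lipschitz functional of the past path in the supremum norm. Hence (ML-SDE) has a unique strong solution on $[0,\infty)$.

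### 3.2 MEASURING THE ERROR

Let $\pi_\theta\propto e^{-\langle\theta,\phi\rangle}\pi_0$. There is a unique equilibrium (Lemma A.1), defined by

$$z_*=\mu_*\phi,\qquad\mu_*=\pi_{\theta_*},\qquad\theta_*=G(z_*).\tag{3}$$

For (P), substituting the density of $\mu_*$ gives

$$\mathcal F(\mu)-\mathcal F(\mu_*)=V(\mu\phi)+\mathrm{KL}(\mu\|\mu_*),\qquad V(z):=\Psi(z)-\Psi(z_*)-\langle\theta_*,z-z_*\rangle.$$

For the squared loss, $V(z)$ is proportional to the mean squared difference between the predictions of $z$ and those of the optimal network. The occupation measure of a path generally has infinite entropy, so we evaluate the second term on the averaged Gibbs measure:

$$\mathcal E_t:=V(Z_t)+\mathrm{KL}(\bar\mu_t\|\mu_*),\qquad\bar\mu_t:=\int_0^tw(s,t)\,\pi_{\theta_s}\,ds.$$

## 4 ANALYSIS AND DISCRETIZATION

Let $\mathcal Z$ be the closed convex hull of $\phi(\mathbb R^d)$. Our assumptions involve constants $A,L,\Lambda\ge1$ and $0<\rho\le\rho_*\le1$.

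**(H0)** The map $\phi$ is smooth, $|\phi|\le1$, and its first two derivatives have operator norm at most $A$.

**(H1)** We have $G=\nabla\Psi$, where $\Psi$ is convex and $L$-smooth on $\mathcal H$.

**(H2)** There is a convex set $\Theta\supset G(\mathcal Z)$, contained in the ball of radius $\Lambda$, such that $2\rho\,\mathrm{KL}(\nu\|\pi_\theta)\le I(\nu\|\pi_\theta)$ for all $\theta\in\Theta$ and all $\nu$. Moreover, $\rho_*\mathrm{Var}_{\mu_*}(g)\le\mu_*|\nabla g|^2$ for all $g$.

Here $I$ is the relative Fisher information. Assumption (H2) only names constants: by the Holley–Stroock lemma it always holds with $\rho=\rho_*=e^{-2\Lambda}$. The constant $\rho_*$ concerns the minimizer alone and can be much larger than $\rho$. We set

$$K_0=1+d+A^2\Lambda^2+|x_0|^2,\qquad T=\frac{\sqrt{K_0}\,\log K_0}{\rho}.$$

Throughout, $C$ and $c$ denote positive *universal* constants.

**Lemma 4.1 (Master inequality).** Assume (H0)–(H2), and let $\bar\gamma_s=\min\{\gamma_s,1/(LT)\}$. For every memory function and every $t>0$,

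$$\mathbb E\,\mathcal E_t\le\int_0^tw(s,t)\Big[\frac{4L}{\rho_*}\,\bar\gamma_s+CL^3T^2\,\bar\gamma_s^2\Big]ds.$$

The proof is in App. C, together with the computations behind Table 2.

| Forgetting | $m(t)$ | Bound on $\mathbb E\,\mathcal E_t$ |
|---|---|---|
| Exponential | $e^{\lambda t}-1$ | $8L\lambda/\rho_*+CL^3T^2\lambda^2+CLe^{-\lambda t}$ |
| Uniform | $t$ | $4L(1+\log_+t)/(\rho_*t)+CL^2T/t$ |
| Polynomial | $t^p,\ p\ge3$ | $6pL/(\rho_*t)+Cp^2L^3T^2/t^2$ |

*Table 2: Rates of (ML-SDE).*

### 4.1 EXPONENTIAL FORGETTING

The first row of Table 2 is a finite-time guarantee for the scheme of Du et al. (2023b). For small $\lambda$, the error reaches $O(L\lambda/\rho_*)$ after time $O(\lambda^{-1}\log(1/\lambda))$. The bound does not go through the mixing time of the pair $(X,Z)$. Still, $\lambda$ must be tuned to the target accuracy.

### 4.2 POLYNOMIAL FORGETTING

Polynomial forgetting needs no tuning and has no error floor.

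**Theorem 4.2.** Assume (H0)–(H2), and let $m(t)=t^p$ with $p\ge3$. For every $t>0$,

$$\mathbb E\big[V(Z_t)+\mathrm{KL}(\bar\mu_t\|\mu_*)\big]\le\frac{6pL}{\rho_*\,t}+C\,\frac{p^2L^3T^2}{t^2}.$$

With $p=3$, accuracy $\varepsilon$ is therefore reached at time

$$t_\varepsilon=C\Big(\frac{L}{\rho_*\,\varepsilon}+\frac{L^{3/2}\sqrt{K_0}\log K_0}{\rho\,\sqrt\varepsilon}\Big).\tag{4}$$

In the particle bound of Table 1, the possibly exponential factor $1/\rho$ multiplies $\varepsilon^{-1}\log(1/\varepsilon)$. In (4) it multiplies only $\varepsilon^{-1/2}$.

**Discretization.** Let $\xi_k$ be independent standard Gaussian vectors and $z_0=\phi(x_0)$. Consider

$$\begin{cases}x_{k+1}=e^{-\eta}x_k-(1-e^{-\eta})\,\nabla\langle G(z_k),\phi\rangle(x_k)+\sqrt{1-e^{-2\eta}}\;\xi_k,\\[2pt] z_{k+1}=\big(\tfrac k{k+1}\big)^3z_k+\Big(1-\big(\tfrac k{k+1}\big)^3\Big)\phi(x_k).\end{cases}\tag{MemLD}$$

On a finite training set, the state consists of one neuron and one number per data point.

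**Theorem 4.3.** Assume (H0)–(H2). Let $\varepsilon\in(0,1]$ and $\beta=A\Lambda+A^2L$. For suitable universal constants, (MemLD) with $n=\lceil C\beta^2K_0t_\varepsilon^2\rceil$ steps of size $\eta=t_\varepsilon/n$ satisfies $V(z_n)\le\varepsilon$ with probability at least $0.9$.

## 5 OPTIMALITY

To compare one neuron with a population, let $N$ neurons follow (1) from $x_0$, with independent noises and a common $Z_t\in\mathcal Z$. A *rule* is any non-anticipating measurable way of computing $Z_t$ from their trajectories. It may depend on $\phi$, but it sees the labels only through the trajectories. This covers every memory function, the usual particle system with or without time averaging, and adaptive or nonlinear weightings.

**Theorem 5.1.** Let $d\ge1$, $L=2d$ and $0<\rho_*\le e^{-4}$. There are $\phi,x_0,A,\Lambda$ with the following property. For all $N\ge1$ and $t\ge1$ there is a finite family of quadratic losses, differing only in their labels and satisfying (H0)–(H2) with $\rho=\rho_*$, such that every rule has

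$$\mathbb E\,V(Z_t)\ge\frac{c\,L}{1+\rho_*Nt}$$

for at least one loss in the family.

The constant $T$ of these instances does not depend on $N$ or $t$. Hence the leading term of Thm. 4.2 is optimal in $L$, $\rho_*$ and $t$ simultaneously. In the worst case and to leading order, one neuron run for time $Nt$ is within a universal factor of the best use of $N$ neurons run for time $t$.

## 6 MEMORY IN GAMES AND SAMPLING

The $1/t$ rate does not require an objective function. We weaken (H1) as follows.

**(H1')** The map $G$ is $L$-Lipschitz, and $\langle G(z)-G(z'),z-z'\rangle\ge0$ for all $z,z'\in\mathcal H$.

**Theorem 6.1.** Assume (H0), (H1') and (H2), and let $m(t)=t^p$ with $p\ge3$. For every $t>0$,

$$\mathbb E\big[|Z_t-z_*|^2+\mathrm{KL}(\bar\mu_t\|\mu_*)\big]\le CpL^5T/t.$$

**Zero-sum games.** For a payoff $\langle\phi_1(x),\phi_2(y)\rangle$ and temperature $\tau$, take

$$\phi(x,y)=\tfrac1{\sqrt2}\big(\phi_1(x),\phi_2(y)\big),\qquad G(z_1,z_2)=\tfrac2\tau(z_2,-z_1).$$

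Then (3) describes the entropy-regularized mixed Nash equilibrium. In (ML-SDE), each player runs one Langevin particle against the remembered play of the other, and Thm. 6.1 gives convergence at every temperature. Memoryless mean-field descent-ascent, in contrast, can have a stable periodic orbit; see the example of Mourrat and Pillaud-Vivien discussed by Seo et al. (2026).

**Sampling.** The fluctuations of $Z_t$ have order $t^{-1/2}$, but they cancel to first order in the law of a remembered neuron.

**Theorem 6.2.** In the setting of Thm. 6.1, suppose that $G$ has an $L_2$-Lipschitz derivative. Draw a time $\sigma$ with density $w(\cdot,t)$, independently of $X$. Then

$$\|\mathrm{Law}(X_\sigma)-\mu_*\|_{\rm TV}\le CpL^7(L^2+L_2)\,T/t.$$

This is the single-neuron analogue of the sharp $1/N$ total variation rate in propagation of chaos, and it holds at any interaction strength.

## 7 CONCLUSION

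A single neuron with polynomial memory solves (P) at a rate whose leading term is optimal, and the same mechanism solves monotone games. Some limitations remain. We assume bounded neurons. The time scale $T$ can be exponential in the inverse temperature, as in the theory of particle systems. We have not optimized the powers of $L$ in Sec. 6. Finally, our optimality claim concerns simulated time, and we do not claim that the $O(\varepsilon^{-2})$ step count of Thm. 4.3 is optimal.

## References

Arnese, M. and Lacker, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Benaïm, M., Ledoux, M., and Raimond, O. (2002). Self-interacting diffusions. *Probab. Theory Related Fields*.

Benaïm, M. and Raimond, O. (2005). Self-interacting diffusions III: symmetric interactions. *Ann. Probab.*

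Benaïm, M. and Raimond, O. (2011). Self-interacting diffusions IV: rate of convergence. *Electron. J. Probab.*

Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Chen, F., Ren, Z., and Wang, S. (2022). Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

Chen, F., Ren, Z., and Wang, S. (2023). Entropic fictitious play for mean field optimization problem. *JMLR*.

Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.

Dalalyan, A. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*.

Du, K., Jiang, Y., and Li, J. (2023a). Empirical approximation to invariant measures for McKean–Vlasov processes: mean-field interaction vs self-interaction. *Bernoulli*.

Du, K., Ren, Z., Suciu, F., and Wang, S. (2023b). Self-interacting approximation to McKean–Vlasov long-time limit: a Markov chain Monte Carlo method. arXiv:2311.11428.

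Gadat, S. and Panloup, F. (2014). Long time behaviour and stationary regime of memory gradient diffusions. *Ann. Inst. H. Poincaré Probab. Statist.*

Gilbarg, D. and Trudinger, N. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Hofbauer, J. and Hopkins, E. (2005). Learning in perturbed asymmetric games. *Games Econom. Behav.*

Karimi, B., Miasojedow, B., Moulines, E., and Wai, H.-T. (2019). Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*.

Leclerc, A. and Monmarché, P. (2026). A two-scale approach for sampling local free energy minimisers. arXiv:2609.36195.

Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*.

Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. *NeurIPS*.

Nitanda, A., Wu, D., and Suzuki, T. (2021). Particle dual averaging: optimization of mean field neural network with global convergence rate analysis. *NeurIPS*.

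Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.

Nitanda, A. et al. (2025). Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. *ICML*.

Orvieto, A., Kohler, J., and Lucchi, A. (2019). The role of memory in stochastic optimization. *UAI*.

Pardoux, E. and Veretennikov, A. (2003). On Poisson equation and diffusion approximation 2. *Ann. Probab.*

Seo, G., Shin, M., Monmarché, P., and Choi, B. (2026). Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

---

# Appendix

## A Notation and Preliminaries

We write $\mu g=\int g\,d\mu$ and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. For vector-valued $u$, $|\nabla u|$ is the Frobenius norm. Set

$$K(x)=1+d+A^2\Lambda^2+|x|^2,\qquad\ell(x)=\log K(x)\ge1,\qquad\mathcal L_\theta=\Delta-\big(x+\nabla\langle\theta,\phi\rangle\big)\cdot\nabla.$$

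Appendices A and B use only (H0), (H1') and (H2). Note that $|\dot Z_t|\le2\gamma_t$, so $|\dot\theta_t|\le2L\gamma_t$ almost everywhere.

We use three standard facts.

- *Girsanov's formula.* Consider two diffusions with the same starting point, noise $\sqrt2\,dB$, and drifts $-x+b$ and $-x+b'$, where $b,b'$ are bounded non-anticipating functionals. The relative entropy of their path laws is $\frac14\mathbb E\int|b-b'|^2dt$, with the expectation under the first law.
- *Entropy dissipation* (Bakry et al., 2014). Along the diffusion generated by $\mathcal L_\theta$, the law $\nu_t$ has a smooth positive density for $t>0$, and $\frac d{dt}\mathrm{KL}(\nu_t\|\pi_\theta)=-I(\nu_t\|\pi_\theta)$.
- *Pinsker's inequality*, which gives $|\mu\phi-\nu\phi|^2\le2\,\mathrm{KL}(\mu\|\nu)$.

Differentiating along the segment from $\theta$ to $\theta'$ in $\Theta$ gives

$$|\pi_{\theta'}g-\pi_\theta g|\le|\theta'-\theta|\sup_{\vartheta\in\Theta}(\pi_\vartheta|g|^2)^{1/2},\qquad\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\le\tfrac12|\theta'-\theta|^2.\tag{5}$$

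For $|g|\le1$, a second differentiation gives

$$\big|\pi_{\theta'}g-\pi_\theta g+\mathrm{Cov}_{\pi_\theta}(g,\langle\theta'-\theta,\phi\rangle)\big|\le|\theta'-\theta|^2.\tag{6}$$

Directly from the densities,

$$\mathrm{KL}(\pi_\theta\|\pi_{\theta'})+\mathrm{KL}(\pi_{\theta'}\|\pi_\theta)=-\langle\theta-\theta',\pi_\theta\phi-\pi_{\theta'}\phi\rangle.\tag{7}$$

**Lemma A.1.** Equation (3) has exactly one solution.

*Proof.* The map $z\mapsto\pi_{G(z)}\phi$ is continuous from $\mathcal Z$ to itself. The densities $d\pi_\theta/d\pi_0$ are bounded by $e^{2\Lambda}$, and $f\mapsto\pi_0(f\phi)$ is Hilbert–Schmidt on $L^2(\pi_0)$. The range is therefore relatively compact, and Schauder's theorem gives a fixed point. For two fixed points, monotonicity makes the right side of (7) nonpositive, so their Gibbs measures coincide. ∎

**Lemma A.2 (Moments and mixing).** Let $W=K^a\ell^b$ with $0\le a\le1$ and $0\le b\le4$.

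(i) If $dY=(-Y+v_t)dt+\sqrt2\,dB$ with $Y_0=x$ and $|v_t|\le A\Lambda$, then $\mathbb EW(Y_t)\le CW(x)$. Also, $\sup_{s\le t}K(Y_s)$ has all moments.

(ii) Fix $\theta\in\Theta$. Let $\nu_t$ be the law of the $\mathcal L_\theta$-diffusion started at $x$, and let $I_t=I(\nu_t\|\pi_\theta)$. Then $\pi_\theta W\le CW(0)$ and

$$\int_1^\infty e^{\rho(t-1)}I_t\,dt\le CK(x).\tag{8}$$

If $|g|\le\ell^j$ with $j\in\{0,1,2\}$, then $\nu_tg\to\pi_\theta g$ and

$$\int_0^\infty|\nu_tg-\pi_\theta g|\,dt\le C\ell(x)^{j+1}/\rho.\tag{9}$$

*Proof.* (i) By variation of constants, $|Y_t|\le|x|+A\Lambda+|O_t|$, where $O$ is a centered Ornstein–Uhlenbeck process with covariance at most $I_d$. Thus $K(Y_t)\le\kappa K(x)$ with $\kappa=4+3|O_t|^2/d$. It follows that $W(Y_t)\le\kappa^5W(x)$, and $\mathbb E\kappa^5\le C$. The supremum of $|O|$ on a bounded interval has all moments.

(ii) Let $H_t=\mathrm{KL}(\nu_t\|\pi_\theta)$ and $q=\mathcal N(x/e,(1-e^{-2})I_d)$. Girsanov's formula gives $\mathrm{KL}(\nu_1\|q)\le A^2\Lambda^2/4$. Moreover, $\log\frac{dq}{d\pi_\theta}(y)\le d+|y|^2/2+2\Lambda$. With (i), these give $H_1\le CK(x)$.

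By (H2), $H_t\le H_1e^{-2\rho(t-1)}$ and $(e^{\rho t}H_t)'\le-\frac12e^{\rho t}I_t$. The second inequality proves (8). The first, with (i) and Fatou's lemma, proves $\pi_\theta W\le CW(0)$.

Finally, by Cauchy–Schwarz,

$$|\nu_tg-\pi_\theta g|^2\le2\big(\nu_t|g|^2+\pi_\theta|g|^2\big)\int\big(\sqrt{d\nu_t}-\sqrt{d\pi_\theta}\big)^2\le C\ell(x)^{2j}\min\{1,H_t\}.$$

Taking square roots and integrating gives (9). ∎

## B The Poisson Equation

Let $g$ be locally Lipschitz, with values in $\mathbb R$ or $\mathcal H$, and suppose $|g|\le\ell^j$ with $j\in\{0,1\}$. With $P^\theta_t$ the semigroup of $\mathcal L_\theta$, define

$$u_\theta=\int_0^\infty(P_t^\theta g-\pi_\theta g)\,dt.$$

By (9), $|u_\theta|\le C\ell^{j+1}/\rho$. We also have $\pi_\theta u_\theta=0$ and $-\mathcal L_\theta u_\theta=g-\pi_\theta g$. By interior elliptic regularity (Gilbarg and Trudinger, 2001), $\langle u_\theta,v\rangle$ is $C^2$ for each unit vector $v$, and its gradient is bounded on each ball uniformly in $\theta$ and $v$.

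In the two proofs below we assume that $g$ takes values in a finite-dimensional space. No constant depends on that dimension, so the general case follows by applying finite-rank orthogonal projections to $g$ and passing to the limit.

### B.1 Dependence on the parameter

The difference $u_\theta-u_{\theta'}$ solves a second Poisson equation, whose source contains $\nabla u_\theta$. Estimating it directly would cost a further power of $1/\rho$. We avoid this loss by using reversibility to move the derivative onto the density, where it is controlled by (8).

**Proposition B.1.** Let $S_j=C\rho^{-1}\sqrt K\,\ell^{j+1}$. For all $\theta,\theta'\in\Theta$,

$$|u_\theta|\le S_j,\qquad|u_\theta-u_{\theta'}|\le S_j\,|\theta-\theta'|.$$

*Proof.* Only the second bound remains to be proved. Since $\Theta$ is convex, we may subdivide the segment and assume $\epsilon:=|\theta-\theta'|\le\sqrt\rho/A$.

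Write $u,\pi,\mathcal L$ for the objects at $\theta$, use primes for those at $\theta'$, and let $\bar g=g-\pi g$. Then $\pi'=e^{-\psi}\pi$, where $|\psi|\le2\epsilon$ and $|\nabla\psi|\le A\epsilon\le\sqrt\rho$. Moreover $|\bar g|\le C\ell^j$ and

$$-\mathcal L'u=\bar g+\nabla\psi\cdot\nabla u.\tag{10}$$

Fix $x$, and let $\nu_t=f_t\pi'$ be the law of the $\mathcal L'$-diffusion $Y$ started at $x$.

*Step 1: an energy estimate.* By (10) and Young's inequality,

$$\mathcal L'|u|^2\ge|\nabla u|^2-2|u||\bar g|-\rho|u|^2.$$

Hence $|\nabla u|^2\le(\mathcal L'-\rho)|u|^2+C\ell^{2j+2}/\rho$. Apply Itô's formula to $e^{-\rho t}|u(Y_t)|^2$, stopped on leaving a ball, and remove the stopping with Lemma A.2(i). This gives

$$Q:=\int_0^\infty e^{-\rho t}\,\nu_t|\nabla u|^2\,dt\le C\ell(x)^{2j+2}/\rho^2.\tag{11}$$

*Step 2: a formula for the difference.* By (11), the local martingale in Itô's formula for $u(Y_t)$ is a martingale. Since $\nu_tu\to\pi'u$, equation (10) yields

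$$u(x)-\pi'u=\int_0^\infty\nu_t(\bar g+\nabla\psi\cdot\nabla u)\,dt.$$

Subtracting $u'(x)=\int_0^\infty(\nu_t\bar g-\pi'\bar g)\,dt$, we get

$$u(x)-u'(x)=\pi'u+\int_0^\infty\big[\pi'\bar g+\nu_t(\nabla\psi\cdot\nabla u)\big]dt.\tag{12}$$

As $\pi u=\pi\bar g=0$, inequality (5) bounds $|\pi'u|$ and $|\pi'\bar g|$ by $C\epsilon\,\ell(x)^{j+1}/\rho$. On $[0,1]$, the remaining part of the integral is at most $CA\epsilon\sqrt Q$. These terms satisfy the claimed bound because $A\le\sqrt{K(x)}$.

*Step 3: times $t\ge1$.* Integration by parts with respect to $\pi$ gives

$$\int\nabla\big(f_t(e^{-\psi}-1)\big)\cdot\nabla u\,d\pi=\int f_t(e^{-\psi}-1)\,\bar g\,d\pi.$$

A spatial cutoff justifies this for almost every $t$, since $\nabla u$ and $\nabla\log f_t$ lie in $L^2(\nu_t)$ by (11) and (8). Using $\nu_t=f_te^{-\psi}\pi$, the identity becomes

$$\nu_t(\nabla\psi\cdot\nabla u)=\nu_t\big((e^\psi-1)(\bar g-\nabla\log f_t\cdot\nabla u)\big).$$

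Also $\pi'\bar g=-\pi'((e^\psi-1)\bar g)$, because $\pi'(e^\psi\bar g)=\pi\bar g=0$. The integrand in (12) therefore equals

$$(\nu_t-\pi')\big((e^\psi-1)\bar g\big)-\nu_t\big((e^\psi-1)\nabla\log f_t\cdot\nabla u\big).$$

We have $|e^\psi-1|\le C\epsilon$. By (9), the first term integrates to at most $C\epsilon\,\ell(x)^{j+1}/\rho$. By Cauchy–Schwarz, (8) and (11), the second integrates to at most

$$C\epsilon\Big(\int_1^\infty e^{\rho t}I(\nu_t\|\pi')\,dt\Big)^{1/2}\sqrt Q\le C\epsilon\sqrt{K(x)}\,\ell(x)^{j+1}/\rho.\qquad∎$$

### B.2 Averaging along the trajectory

**Lemma B.2.** Let $0<s<t$. Let $a$ be an adapted process with Lipschitz paths, such that $a$ and $\dot a$ are bounded on $[s,t]$ by deterministic constants. Along (ML-SDE),

$$\mathbb E\int_s^t\langle a_r,g(X_r)-\pi_{\theta_r}g\rangle\,dr\le\sum_{r\in\{s,t\}}\mathbb E\big[|a_r|S_j(X_r)\big]+\mathbb E\int_s^t\Big(|\dot a_r|\,|u_{\theta_r}(X_r)|+2L\gamma_r|a_r|S_j(X_r)\Big)dr.\tag{13}$$

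In particular, the absolute value of the left side is at most

$$CT(\log K_0)^j\Big(\|a_s\|_2+\|a_t\|_2+\int_s^t\big(\|\dot a_r\|_2+L\gamma_r\|a_r\|_2\big)dr\Big).\tag{14}$$

*Proof.* Take a uniform partition of $[s,t]$ with mesh $h$. Let $r_i$ be its points, truncated at the first time after $s$ at which $X$ is outside a fixed ball. Set $Y_r=\langle a_r,u_{\theta_r}(X_r)\rangle$.

On $[r_i,r_{i+1}]$, apply Itô's formula to $\langle a_{r_i},u_{\theta_{r_i}}(X_r)\rangle$. Inside the ball, $(\mathcal L_{\theta_r}-\mathcal L_{\theta_{r_i}})u_{\theta_{r_i}}=O(h)$ uniformly. Therefore

$$\mathbb E\int_{r_i}^{r_{i+1}}\langle a_{r_i},g(X_r)-\pi_{\theta_{r_i}}g\rangle\,dr=\mathbb E\big[Y_{r_i}-\langle a_{r_i},u_{\theta_{r_i}}(X_{r_{i+1}})\rangle\big]+O(h^2).$$

By Prop. B.1, the quantity in square brackets is at most

$$Y_{r_i}-Y_{r_{i+1}}+|a_{r_{i+1}}-a_{r_i}|\,|u_{\theta_{r_{i+1}}}(X_{r_{i+1}})|+|a_{r_i}|\,|\theta_{r_{i+1}}-\theta_{r_i}|\,S_j(X_{r_{i+1}}).$$

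Sum over $i$, use $|\dot\theta|\le2L\gamma$, and let $h\to0$. Then let the radius of the ball tend to infinity. Dominated convergence applies by Lemma A.2(i) and gives (13).

For (14), apply (13) to $\pm a$ and use $\|S_j(X_r)\|_2\le CT(\log K_0)^j$. ∎

## C Proofs of the Convergence Rates

**Proof of Lemma 4.1.** Put

$$\delta_t=\theta_t-\theta_*,\qquad e_t=\phi(X_t)-\pi_{\theta_t}\phi,\qquad V_t=V(Z_t),\qquad J_t=-\langle\delta_t,\pi_{\theta_t}\phi-z_*\rangle.$$

Then $|\delta_t|\le2L$, $V_t\le2L$ and $0\le J_t\le4L$. By (7) and convexity of relative entropy,

$$m_t\mathcal E_t\le m_tV_t+\int_0^t\dot m_rJ_r\,dr.\tag{15}$$

In particular $\mathcal E_t\le6L$, which proves the lemma when $LT\gamma_t\ge1$. Otherwise, by (2), we can choose $s\in(0,t)$ with $LT\gamma_s=1$.

*Step 1: the Lyapunov inequality.* Smoothness and convexity of $\Psi$ give

$$V_t\ge\frac{|\delta_t|^2}{2L},\qquad\langle\delta_t,Z_t-z_*\rangle\ge V_t+\frac{|\delta_t|^2}{2L}.$$

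We have $\dot V=\gamma\langle\delta,\phi(X)-Z\rangle=\gamma\big(\langle\delta,e\rangle-J-\langle\delta,Z-z_*\rangle\big)$. Hence

$$(mV)'+\dot m\Big(J+\frac{|\delta|^2}{2L}\Big)\le\dot m\,\langle\delta,e\rangle.\tag{16}$$

*Step 2: averaging the noise.* Apply (13) with $g=\phi$, $j=0$ and $a=\dot m\,\delta$. By (2), $|\dot a|\le\gamma\dot m(|\delta|+2L)$. Let $g_*=|u_{\theta_*}|$. Prop. B.1 gives both $|u_{\theta_r}|\le S_0$ and $|u_{\theta_r}|\le g_*+S_0|\delta_r|$. We use the first bound against $|\delta|$ and the second against $2L$, and obtain

$$\mathbb E\int_s^t\dot m\langle\delta,e\rangle\le2L\,\mathbb E\int_s^t\gamma\dot m\,g_*(X)+CLT\int_s^t\gamma\dot m\,\|\delta\|_2+CT\sum_{r\in\{s,t\}}m_r\gamma_r\|\delta_r\|_2.\tag{17}$$

*Step 3: averaging a second time.* The Poincaré inequality for $\mu_*$ gives $\|P_t^{\theta_*}\phi-z_*\|_{L^2(\mu_*)}\le e^{-\rho_*t}$. Hence $\mu_*g_*\le1/\rho_*$. The function $g_*$ is locally Lipschitz and bounded by $C\ell/\rho$, so (5) gives

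$$\pi_{\theta_r}g_*\le1/\rho_*+CT|\delta_r|.$$

Apply (14) to $\rho g_*/C$ with $j=1$ and the deterministic weight $a=\gamma\dot m=m\gamma^2$. Using (2) and $\rho^{-1}\log K_0\le T$, we get

$$\mathbb E\int_s^t\gamma\dot m\,g_*(X)\le\int_s^t\gamma\dot m\Big(\frac1{\rho_*}+CT\|\delta\|_2+CLT^2\gamma\Big)+CT^2\sum_{r\in\{s,t\}}m_r\gamma_r^2.\tag{18}$$

*Step 4: conclusion.* Integrate (16) over $[s,t]$ and insert (17) and (18). The terms containing $\delta$ in the integral and at time $t$ are absorbed by the left side, because

$$CLT\gamma\|\delta\|_2\le\frac{\|\delta\|_2^2}{2L}+C'L^3T^2\gamma^2,\qquad CT\gamma_t\|\delta_t\|_2\le\frac12\mathbb EV_t+C'LT^2\gamma_t^2.$$

The terms at time $s$, and the integral $\int_0^s\dot mJ$, are each at most $CLm_s$. With (15), this gives

$$\frac12m_t\,\mathbb E\mathcal E_t\le\int_s^t\dot m\Big(\frac{2L}{\rho_*}\gamma+CL^3T^2\gamma^2\Big)+CLT^2m_t\gamma_t^2+CLm_s.$$

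We have $\gamma=\bar\gamma$ on $[s,t]$ and $Lm_s=L^3T^2\int_0^s\dot m\bar\gamma^2$. Since $\bar\gamma$ is nonincreasing, also $m_t\gamma_t^2\le\int_0^t\dot m\bar\gamma^2$. The lemma follows. ∎

**Proof of Theorem 4.2 and Table 2.** For $m=t^p$ with $p\ge3$,

$$\int_0^tw\gamma\,ds=\frac{p^2}{(p-1)t}\le\frac{3p}{2t},\qquad\int_0^tw\gamma^2\,ds=\frac{p^3}{(p-2)t^2}\le\frac{3p^2}{t^2}.$$

For $m=t$, we have $\int_0^t\bar\gamma\le1+\log_+t$ and $\int_0^t\bar\gamma^2\le2/(LT)$.

For $m=e^{\lambda t}-1$, we have $\gamma_s\le2\lambda$ when $s\ge1/\lambda$. Earlier times have total weight at most $Ce^{-\lambda t}$, and the bracket in Lemma 4.1 never exceeds $CL$. ∎

## D Proof of the Discrete-Time Guarantee

**Proof of Theorem 4.3.** We compare path laws, as Dalalyan (2017) does for Langevin sampling. Let $t=t_\varepsilon\ge1$ and $m(s)=s^3$, and note that $\eta\le1$. Interpolate the iterates on $[k\eta,(k+1)\eta]$ by

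$$d\tilde X=-\big(\tilde X+\nabla\langle G(z_k),\phi\rangle(x_k)\big)ds+\sqrt2\,dB,$$

and let $\tilde Z_s=\int_0^sw(r,s)\phi(\tilde X_r)\,dr$. By Lemma A.2(i), $\mathbb E|\tilde X_s-x_k|^2\le C\eta K_0$ on this interval.

Unrolling the recursion gives $z_k=\int_0^{k\eta}w(r,k\eta)\,\phi(x_{\lfloor r/\eta\rfloor})\,dr$ for $k\ge1$. Jensen's inequality and $|\frac d{ds}\tilde Z_s|\le6/s$ then give

$$\mathbb E|\tilde Z_{k\eta}-z_k|^2\le CA^2\eta K_0,\qquad|\tilde Z_s-\tilde Z_{k\eta}|\le\frac C{k+1}.\tag{19}$$

Along $\tilde X$, the drift of (ML-SDE) differs from the drift above by at most $A\Lambda|\tilde X_s-x_k|+AL|\tilde Z_s-z_k|$. By Girsanov's formula, the relative entropy of the two path laws on $[0,t]$ is at most $C\beta^2K_0\eta t$.

The function $V$ is nonnegative and $L$-smooth, so $V(z_n)\le2V(\tilde Z_t)+L|z_n-\tilde Z_t|^2$. The inequalities of Markov and Pinsker, with (19), yield

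$$\mathbb P\big(V(z_n)>\varepsilon\big)\le\frac{4\,\mathbb EV(Z_t)}\varepsilon+C\beta\sqrt{K_0\eta t}+\frac{CLA^2K_0\eta}\varepsilon.$$

By Thm. 4.2, the first term is at most $1/30$ if the constant in (4) is large enough. Since $t\varepsilon\ge L$ and $\beta\ge A$, the other two are each at most $1/30$ if the constant in $n$ is large enough. ∎

## E Proof of the Lower Bound

**Proof of Theorem 5.1.** We use Assouad's method (Tsybakov, 2009). The labels will affect the drift only on top of a barrier, which the neurons rarely visit.

*Step 1: the instances.* Fix a smooth, odd, nondecreasing $\varphi$ with $\varphi=1$ on $[1,\infty)$ and $\varphi'\le2$. Fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $b\ge0$ by $\rho_*=e^{-b-4}$, and set

$$U(y)=\tfrac12y^2+b\chi(y),\qquad\phi(x)=(2d)^{-1/2}\big(\varphi(x_i),\chi(x_i)\big)_{i\le d},\qquad x_0=(2,\dots,2).$$

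Write $z=(2d)^{-1/2}(\zeta_i,\zeta_i')_{i\le d}$. For $v\in\{\pm1\}^d$ and $h\in(0,1]$, let

$$\Psi_v(z)=\sum_i\Big[\tfrac12(\zeta_i+hv_i)^2+b\zeta_i'\Big].$$

This loss is convex and $2d$-smooth. On $\mathcal Z$ we have $|\zeta_i|\le1$, so the Gibbs measures are products of densities proportional to $e^{-U-a\varphi}$ with $|a|\le2$. Take for $\Theta$ the corresponding box of parameters. Each factor is a perturbation of $\mathcal N(0,1)$ by a potential of oscillation at most $b+4$. The Holley–Stroock lemma and tensorization give (H2) with $\rho=\rho_*$.

Let $H(a)$ be the mean of $\varphi$ under such a factor. Then $H(0)=0$ and $H'=-\mathrm{Var}(\varphi)\in[-1,-c]$, since each half-line $\{\pm y\ge2\}$ has probability bounded below by a universal constant. The equilibrium equation $\zeta_i^*=H(\zeta_i^*+hv_i)$ therefore implies

$$-v_i\zeta_i^*\ge ch,\qquad\text{while}\qquad V(z)=\tfrac12\sum_i(\zeta_i-\zeta_i^*)^2.\tag{20}$$

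*Step 2: time spent on the barrier.* Under any rule, each coordinate $Y$ of each neuron satisfies

$$dY=-\big(U'(Y)+a_t\varphi'(Y)\big)dt+\sqrt2\,dB,\qquad|a_t|\le2,\qquad Y_0=2.$$

Define

$$q(y)=e^{6y}-1\ \text{ on }[0,1],\qquad q(y)=\kappa\,e^{U(y)}\int_y^\infty e^{-U}\ \text{ on }[1,\infty),$$

where $\kappa$ makes $q$ continuous. Since $U(1)\ge b$ and $\int_1^\infty e^{-U}\ge c$, we have $\kappa\le C\rho_*$.

The function $F(y)=\int_2^{|y|}q$ has a bounded, locally Lipschitz derivative, so Itô's formula applies. On $[-1,1]$ the drift of $Y$ has size at most $5$, so the drift of $F(Y)$ is at least $q'-5q\ge1$. Outside this interval it equals $q'-U'q=-\kappa$.

For $y\ge2$ we have $q(y)\le\kappa$, so $F(y)\le\kappa(|y|-2)_+$. The drift of $Y$ points inward outside $[-2,2]$, so $\mathbb E(|Y_t|-2)_+^2\le2t$. For $t\ge1$ we conclude that

$$\mathbb E\int_0^t\mathbf 1_{\{|Y_s|\le1\}}\,ds\le\kappa t+\mathbb EF(Y_t)\le3\kappa t.$$

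*Step 3: testing.* Flipping $v_i$ changes only the $i$-th drift coordinate of each neuron, by at most $4h\,\mathbf 1_{[-1,1]}$. By Girsanov's formula, the relative entropy of the two path laws is at most $12h^2\kappa Nt$. Choose $h^2=1/(1+24\kappa Nt)$, so that their total variation distance is at most $1/2$.

The rule is the same function of the paths under both laws. Averaging over uniform $v$, the event $\{v_i\zeta_i(t)\ge0\}$ thus has probability at least $1/4$ for each $i$. By (20), the average of $\mathbb EV(Z_t)$ over $v$ is at least $c\,dh^2\ge c'L/(1+\rho_*Nt)$. ∎

## F Proofs for Games and Sampling

Here $m=t^p$ with $p\ge3$. As before, $e_t=\phi(X_t)-\pi_{\theta_t}\phi$. Let

$$\bar Z_t=\bar\mu_t\phi,\qquad R_t=Z_t-\bar Z_t=\int_0^tw(s,t)\,e_s\,ds.$$

**Lemma F.1.** For every locally Lipschitz $g$ with $|g|\le1$,

$$\mathbb E|R_t|^2\le\frac{CpLT}t,\qquad\Big|\mathbb E\int_0^tw(s,t)\big(g(X_s)-\pi_{\theta_s}g\big)ds\Big|\le\frac{CpLT}t.$$

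*Proof.* Since $(mR)'=\dot me$, we have $m_t^2|R_t|^2=2\int_0^t\langle a,e\rangle$ with $a=\dot m\,mR$. From $|R|,|e|\le2$ and (2), we get $|a|\le2m\dot m$ and $|\dot a|\le4\dot m^2$. Apply (14) and let $s\to0$:

$$m_t^2\,\mathbb E|R_t|^2\le CT\Big(m_t\dot m_t+L\int_0^t\dot m^2\Big)\le CpLT\,m_t^2/t.$$

For the second bound, apply (14) with $a=\dot m\,v$, where $v$ is a fixed unit vector. ∎

**Proof of Theorem 6.1.** We use a version of the Lyapunov function for smoothed fictitious play (Hofbauer and Hopkins, 2005). With $\bar\theta=G(\bar Z)$, set

$$\Gamma_t=\int_0^tw(s,t)\,\mathrm{KL}(\pi_{\theta_s}\|\pi_0)\,ds+\langle\bar\theta_t,\bar Z_t\rangle+\log\pi_0\big(e^{-\langle\bar\theta_t,\phi\rangle}\big).$$

This quantity is bounded. Convexity of relative entropy, the Gibbs variational principle and monotonicity give, in this order,

$$\Gamma\ge\mathrm{KL}(\bar\mu\|\pi_{\bar\theta})\ge\mathrm{KL}(\bar\mu\|\pi_0)-\mathrm{KL}(\mu_*\|\pi_0)+\langle\bar\theta,\bar Z-z_*\rangle\ge\mathrm{KL}(\bar\mu\|\mu_*).\tag{21}$$

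We have $\dot{\bar Z}=\gamma(\pi_\theta\phi-\bar Z)$. Differentiating $\Gamma$, for almost every $t$,

$$\dot\Gamma=\gamma\big(\mathrm{KL}(\pi_\theta\|\pi_{\bar\theta})-\Gamma\big)-\gamma^{-1}\langle\dot{\bar\theta},\dot{\bar Z}\rangle+\langle\dot{\bar\theta},\pi_\theta\phi-\pi_{\bar\theta}\phi\rangle.$$

Monotonicity gives $\langle\dot{\bar\theta},\dot{\bar Z}\rangle\ge0$. By (5), $\mathrm{KL}(\pi_\theta\|\pi_{\bar\theta})\le L^2|R|^2/2$ and $|\pi_\theta\phi-\pi_{\bar\theta}\phi|\le L|R|$. By Pinsker's inequality and (21), $|\dot{\bar\theta}|\le L\gamma(L|R|+\sqrt{2\Gamma})$. Young's inequality now yields

$$\dot\Gamma\le\gamma\Big(-\tfrac12\Gamma+\tfrac52L^4|R|^2\Big).$$

Multiply by $t^{p/2}$, integrate, and use Lemma F.1:

$$\mathbb E\Gamma_t\le\tfrac52L^4\,t^{-p/2}\int_0^tp\,s^{p/2-1}\,\frac{CpLT}s\,ds\le\frac{C'pL^5T}t.$$

The theorem follows from (21) and $|Z_t-z_*|^2\le2|R_t|^2+4\Gamma_t$. ∎

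**Proof of Theorem 6.2.** Let $M$ be the derivative of $G$ at $z_*$ and let $\Sigma=\mathrm{Cov}_{\mu_*}(\phi)$. Then $\|M\|\le L$, $\langle Mv,v\rangle\ge0$ and $0\preceq\Sigma\preceq I$. Put

$$y_t=\mathbb E\bar Z_t-z_*,\qquad\delta_t=\theta_t-\theta_*,\qquad D=pL^5(L^2+L_2)T.$$

By Lemma F.1, $|\mathbb ER_t|\le CpLT/t$. A Taylor expansion of $G$ and Thm. 6.1 then give

$$|\mathbb E\delta_t-My_t|+\mathbb E|\delta_t|^2\le CD/t.\tag{22}$$

Take expectations in the equation for $\bar Z$, and apply (6) with $g=\phi$. We obtain

$$\dot y=\gamma(-y-\Sigma My+r_t),\qquad|r_t|\le CD/t.$$

The operator $\Sigma^{1/2}M\Sigma^{1/2}$ is monotone, so $e^{-v\Sigma^{1/2}M\Sigma^{1/2}}$ is a contraction for $v\ge0$. The identity

$$e^{-u\Sigma M}=I-\int_0^u\Sigma^{1/2}e^{-v\Sigma^{1/2}M\Sigma^{1/2}}\Sigma^{1/2}M\,dv$$

therefore gives $\|e^{-u\Sigma M}\|\le1+Lu$. Since $y$ is bounded, variation of constants in the time variable $\log m$ yields

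$$|y_t|\le\int_0^tw(s,t)\Big(1+Lp\log\frac ts\Big)\frac{CD}s\,ds=\frac{CD}t\Big(\frac p{p-1}+\frac{Lp^2}{(p-1)^2}\Big)\le\frac{C'LD}t.$$

By (22), $|\mathbb E\delta_t|\le CL^2D/t$. For any locally Lipschitz $g$ with $|g|\le1$, inequality (6) now gives

$$|\mathbb E\pi_{\theta_s}g-\mu_*g|\le|\mathbb E\delta_s|+\mathbb E|\delta_s|^2\le CL^2D/s.$$

Average this against $w(s,t)$ and add the second bound of Lemma F.1. We get $|\mathbb Eg(X_\sigma)-\mu_*g|\le CL^2D/t$, and the supremum over $g$ gives the claim. ∎
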